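\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\KL}{\mathop{\rm KL}\nolimits}
\newcommand{\Rd}{{\cal R}^{\rm det}_n}
\newcommand{\Rr}{{\cal R}^{\rm ran}_n}
\newcommand{\Rs}{{\cal R}^{\rm seq}_n}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf OPTIMAL PLANS OF EXPERIMENT FOR ENERGY ESTIMATION}\\[2mm]
{\bf IN LINEAR ILL POSED INTEGRAL EQUATIONS.}\\[3mm]
{\bf Deterministic, randomized and sequential designs.}\\[4mm]
{\sc Abstract.}
\end{center}

We estimate the energy $\int f^2$ from $n$ values of a periodic convolution $R*f$ in Gaussian noise, when the points of measurement may be chosen. Let $\theta>0$ be the degree of ill-posedness, and let $f$ lie in a Sobolev ball of smoothness $s>0$ in dimension $d$, with $s+\theta>d/2$. No deterministic plan improves the classical rate, which reaches $n^{-1/2}$ at $s=\theta+d/4$. For kernels with a regular symbol, random plans move this threshold to $s=\theta$. For $s<\theta$ the minimax rate is then $(\log^2n/n)^{s/(s+\theta)}$ if the points are drawn in advance, and $(\log n/n)^{s/(s+\theta)}$ if they are chosen sequentially. For $s>\theta$ we find the efficient variance of sequential plans, in which an $L_1$ norm replaces the usual $L_2$ norm. Regularity cannot be dropped: there are kernels of the same degree for which no plan improves the classical exponent.

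\section{Statement of problem.}

Let $X=[0,1)^d$ be the torus. We observe
$$
y_i=g(t_i)+\sigma\epsilon_i,\qquad g=R*f,\qquad i=1,\dots,n. \eqno(1)
$$
The kernel $R$ and the number $\sigma>0$ are known, and the errors $\epsilon_i$ are independent standard normal. The quantity of interest is the {\it energy} $H(f)=\int_Xf^2$ of the solution.

Ostrovsky and Sirota \cite{OS} consider this problem for $d=1$ and $t_i=i/n$. They single out a modular space $B(w)$ as the necessary condition for the speed $n^{-1/2}$, and under further conditions they give the asymptotic variance $4\sigma^2\|f\|^2_{B(w)}$. For a kernel of degree $\theta$, the space $B(w)$ is the Sobolev space of smoothness $\theta$. Their closing remarks on the multidimensional case mention the planning of the experiment.

When the scheme of observation is prescribed, smoothness $\theta$ is not enough. The classical rate on a Sobolev ball of smoothness $s$ is
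$$
n^{-\min\{1/2,\ 4s/(4s+4\theta+d)\}}, \eqno(2)
$$
and it equals $n^{-1/2}$ only for $s\ge\theta+d/4$. For this ``elbow'' in various models, mostly with $d=1$, see \cite{BR}, \cite{DN}, \cite{Fan}, \cite{Bu}, \cite{BM}.

\medskip
{\bf We ask how much of the gap between $\theta$ and $\theta+d/4$, and how much of the variance, is due to the equation itself, and how much to the choice of the points $t_i$.}
\medskip

For regular kernels and $s+\theta>d/2$ the whole gap is due to the points. Theorem 1 gives the exact minimax rates of three kinds of plans for $s\ne\theta$, and Theorem 3 gives the exact constant of sequential plans for $s>\theta$. Theorem 2 shows that, once the points are free, the rate is no longer determined by the decay of the Fourier coefficients of $R$.

Design does not improve the rate for estimating a H\"older regression function itself \cite{CWN}. For the energy in the direct case $R=\delta$ there is a familiar device: the product of two measurements at one random point is unbiased for $\int f^2$; see e.g.\ \cite{SAS}. When $\theta>0$ the values of $f$ cannot be measured, and we know of no earlier rates for chosen points. Interaction is known to move the elbow in a different model, that of local privacy \cite{BRS}.

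We reduce the problem to one about infinitely many noisy ``arms''. The closest works there are \cite{JHR} and \cite{WBHJT}. The first finds one biased coin, with bounds that are tight up to logarithms when the parameters are unknown, and shows that sequential sampling saves a logarithm. The second treats the mean, quantiles, trimmed mean and maximum of the arms. We need their mean square, with the exact logarithmic factors. Our construction uses the telescoping of multilevel Monte Carlo \cite{Gi} and Levin's division of work between scales \cite[Section 8.2]{Go}. The allocation in Section 5 follows the classical rule for a linear functional \cite{El}. The idea of Theorem 2 comes from the Forrelation problem of Aaronson and Ambainis \cite{AA}; see also \cite{BS}.

\section{Denotations. Assumptions.}

{\bf 1.} For $k\in\mathbb Z^d$ put $e_k(t)=e^{2\pi i\,k\cdot t}$ and $\langle k\rangle=(1+|k|^2)^{1/2}$. The functions $f$, $g$ and the possibly generalized function $R$ are real, and we write
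$$
R=\sum_k\frac{e_k}{w(k)},\qquad g=\sum_kc(k)e_k,\qquad f=\sum_kw(k)c(k)e_k .
$$
{\sc We assume throughout}
$$
|w(k)|\asymp\langle k\rangle^{\theta},\qquad\theta>0. \eqno(3)
$$

{\bf 2.} Let $\|f\|_{(s)}^2=\sum_k\langle k\rangle^{2s}|\hat f(k)|^2$ and $F(s,L)=\{f:\|f\|_{(s)}\le L\}$, $L>0$. {\sc We also assume throughout}
$$
s>0,\qquad r:=s+\theta>d/2. \eqno(4)
$$
Then $\|g\|_{(r)}$ and $\|g\|_\infty$ are bounded on $F(s,L)$, and $g$ is continuous, so that (1) makes sense. The letters $C,c$ denote positive constants. They may depend on $R,d,\sigma,s,L$, but not on $n$, $f$ or the plan.

{\bf 3.} Fix real even smooth functions $\chi_0$ and $\chi$ on $\mathbb R^d$, supported in $\{|x|\le2\}$ and $\{1/2\le|x|\le2\}$, such that $\sum_{j\ge0}\chi_j^2=1$, where $\chi_j=\chi(2^{-j}\cdot)$ for $j\ge1$. Put
$$
K_j=\sum_k|w(k)|\chi_j(k)e_k,\qquad\Lambda_j=\|K_j\|_1 .
$$
The $K_j$ are real, and
$$
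H(f)=\sum_{j\ge0}\|K_j*g\|_2^2,\qquad \Lambda_j\ge\max_k|\hat K_j(k)|\ge c2^{j\theta}. \eqno(5)
$$
{\sc We call the kernel regular if}
$$
\Lambda_j\le C2^{j\theta},\qquad j\ge0. \eqno(6)
$$
This holds if $|w(k)|=\omega(k)$ for large $|k|$, where $|\partial^\alpha\omega(x)|\le C|x|^{\theta-|\alpha|}$ for large $|x|$ and $|\alpha|\le d+1$. Indeed, for large $j$ the function $K_j$ is then the periodization of the inverse Fourier transform of $\omega\chi_j$. By scaling and $d+1$ integrations by parts, this transform has norm $O(2^{j\theta})$ in $L_1(\mathbb R^d)$. Examples are $w(k)=\langle k\rangle^\theta$ and, for $d=1$, the periodized gamma densities, $w(k)=(1+2\pi ik)^\theta$.

\section{Plans of experiment.}

Let $U$ be an auxiliary random element, independent of the errors. A plan is
\begin{itemize}
\item {\it deterministic} if $t_1,\dots,t_n$ are constants;
\item {\it randomized} if they are functions of $U$, and so are all known before the first measurement;
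\item {\it sequential} if each $t_i$ is a function of $(U,y_1,\dots,y_{i-1})$.
\end{itemize}
Points may be repeated. An estimator $\hat H$ is a function of $(U,y_1,\dots,y_n)$. We denote by $\Rd\ge\Rr\ge\Rs$ the values of
$$
\inf_{{\rm plan},\ \hat H}\ \sup_{f\in F(s,L)}\big(\E_f(\hat H-H(f))^2\big)^{1/2}
$$
for the three classes of plans.

\section{Main result. Construction of the estimator.}

{\bf 1. Probes.} Take $D$ with $\|g\|_\infty^2+\sigma^2\le D^2$. To make a {\it probe of level $j$ at $x$}, draw $z$ from the density $|K_j|/\Lambda_j$, measure $y$ at the point $x-z$, and return $D^{-1}y\sgn K_j(z)$. A probe costs one observation. Its second moment is at most $1$, and its mean is
$$
\mu_j(x)=\frac{K_j*g(x)}{D\Lambda_j}.
$$
By (5), $H(f)=D^2\sum_j\Lambda_j^2Q_j$, where $Q_j=\int_X\mu_j^2$.

{\bf 2. One level.} We drop the index $j$. Suppose we know that $Q\le a^2$, where $0<a\le1$, and that we may make $b\ge0$ probes. The procedure has a sequential version, $\nu=1$, and a randomized version, $\nu=2$. Let $J$ be the least positive integer with $2^{-J}\le a^2$, so that $2^J\le2a^{-2}$. Put
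$$
M=\frac b{120J}\quad(\nu=1),\qquad M=\frac b{16J^2}\quad(\nu=2).
$$
If $M<2a^{-2}$, we make no probes and put $\hat Q=0$. Otherwise we proceed as follows.

For $0\le l<J$, the {\it test} $A_l$ at $x$ is a walk of $J$ steps from $0$. For each step we average $2^l$ new probes at $x$. The step is $+1$ if the modulus of the average exceeds $8\cdot2^{-l/2}$, and $-1$ otherwise. We put $A_l=0$ if the walk reaches $-2$, and $A_l=1$ if it does not. By convention $A_{-1}=0$ and $A_J=1$. For $0\le l\le J$, draw $x$ uniformly from $X$ and put
$$
Z_l=(A_l-A_{l-1})\,\bar Y\,\bar Y' .
$$
Here $\bar Y$ and $\bar Y'$ are averages of $2^l$ probes each, and the four variables use separate probes at the same $x$. Finally,
$$
\hat Q=\sum_{l=0}^J\big(\mbox{the average of $\lceil M2^{-l}\rceil$ independent copies of $Z_l$}\big).
$$
For $\nu=2$ every test is run for all $J$ steps, so no point depends on the data. For $\nu=1$ a test stops when it reaches $-2$; if more than $b$ probes would be needed in all, we stop and put $\hat Q=0$.

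The factor $A_l-A_{l-1}$ selects the points where $|\mu|$ is of order $2^{-l/2}$. Large values of $|\mu|$ are thus sought at many points with few probes, and small values at few points with many probes.

{\bf 3. All levels.} Given bounds $a_j$ and budgets $b_j$ with $\sum b_j\le n$, we put
$$
\hat H=D^2\sum_j\Lambda_j^2\hat Q_j. \eqno(7)
$$
On $F(s,L)$ we have $\|K_j*g\|_2\le C2^{-js}$, so by (5) we may take $a_j=\min(1,C2^{-jr})$. If $s>\theta$, take $b_j=n(j+2)^{-2}$. If $s\le\theta$, choose $j_*$ with $2^{j_*}\asymp(n/\log^\nu n)^{1/(2r)}$, take $b_j=0$ for $j>j_*$, and for $j\le j_*$ take
$$
b_j=n(j_*-j+2)^{-2}\quad(s<\theta),\qquad b_j=n/(j_*+1)\quad(s=\theta).
$$

\medskip
{\bf Theorem 1.} {\it Assume (3) and (4).

{\rm(a)} $\Rd\asymp n^{-\min\{1/2,\ 4s/(4r+d)\}}$.

{\rm(b)} If the kernel is regular and $s<\theta$, then
$$
\Rr\asymp\Big(\frac{\log^2n}n\Big)^{s/(s+\theta)},\qquad
\Rs\asymp\Big(\frac{\log n}n\Big)^{s/(s+\theta)} .
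$$

{\rm(c)} If the kernel is regular and $s>\theta$, then $\Rr\asymp\Rs\asymp n^{-1/2}$.

{\rm(d)} If the kernel is regular and $s=\theta$, then
$$
c\,(\log n/n)^{1/2}\le\Rs\le\Rr\le C\,(\log^5n/n)^{1/2}.
$$
The upper bounds in {\rm(b)--(d)} are attained by (7). None of the lower bounds requires regularity.}

\medskip
{\bf Remark 1.} Part (a) follows from classical arguments and is included for comparison. Parts (c) and (d) identify $B(w)$ as the threshold for regular kernels. On its balls every plan misses $n^{-1/2}$, the best ones only by a logarithmic factor, and any additional power of smoothness suffices.

\medskip
To see the role of (6), let $\eta_k=\eta_{-k}$ be symmetric random signs, independent for different pairs $\{k,-k\}$, and put
$$
w(k)=\langle k\rangle^\theta\big(1+\tfrac12\eta_k\langle k\rangle^{-\beta}\big)^{1/2},\qquad0\le\beta<\min(2\theta,d/2). \eqno(8)
$$
The signs are drawn once and are known to the statistician.

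\medskip
{\bf Theorem 2.} {\it For almost every choice of the signs in (8), and all $s$ satisfying (4), both $\Rr$ and $\Rs$ are equal to $n^{-\kappa+o(1)}$, where}
$$
\kappa=\min\Big\{\frac12,\ \frac s{s+\theta},\ \frac{4s+2\beta}{4s+4\theta+d}\Big\}.
$$

For $\beta=0$ this is the exponent in (2). If $s<\theta+d/4$ and $\beta>0$ is small, then $w(k)/\langle k\rangle^\theta\to1$, and yet the exponent is strictly smaller than for the kernel with $w(k)=\langle k\rangle^\theta$.

\section{Efficient energy estimation.}

For $s>\theta$ put
$$
\psi=\psi_f=\sum_k|w(k)|^2c(k)e_k\in L_2 .
$$
The variance given in \cite{OS} for equidistant points is $4\sigma^2\|\psi\|_2^2$; see also \cite{BM}.

Let $m=\lceil\sqrt{\log n}\,\rceil$, $G=2^m$, $n_0=\lfloor n/m\rfloor$ and $n_1=n-2n_0$, with $n$ large. We use the following sequential plan.

{\bf 1.} Measure at $n_0$ independent uniform points, and put $\tilde c(k)=n_0^{-1}\sum_iy_i\overline{e_k(t_i)}$ for $|k|\le G$ and $\tilde c(k)=0$ otherwise. Let $\tilde g,\tilde f,\tilde\psi$ be the functions corresponding to these coefficients.

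{\bf 2.} Measure at $n_1$ independent points with density $|\tilde\psi|/\|\tilde\psi\|_1$, and put
$$
H_1=\frac{2\|\tilde\psi\|_1}{n_1}\sum_i\sgn\tilde\psi(t_i)\,\big(y_i-\tilde g(t_i)\big).
$$

{\bf 3.} Let $H_2$ be the estimator (7), with $\nu=1$, computed from the residuals $y-\tilde g(t)$ of new measurements, with
$$
D^2=1+\sigma^2,\qquad a_j=2^{-2j\theta}(j+m)^{-4},\qquad b_j=n_0(j+2)^{-2}.
$$

The estimator is $\tilde H=H(\tilde f)+H_1+H_2$. It is adaptive, since neither it nor the plan uses $s$ or $L$. Below, $\zeta$ is a standard normal variable.

\medskip
{\bf Theorem 3.} {\it Assume (3), (4), (6) and $s>\theta$. For every bounded continuous function $\ell$,
$$
\sup_{f\in F(s,L)}\Big|\E_f\,\ell\big(\sqrt n(\tilde H-H(f))\big)-\E\,\ell\big(2\sigma\|\psi_f\|_1\zeta\big)\Big|\to0. \eqno(9)
$$
If $\ell$ is also even and non-decreasing on $[0,\infty)$, then for every $f\in F(s,L)$ and every sequence of sequential plans and estimators,}
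$$
\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{\|f'-f\|_{(s)}\le b/\sqrt n}\E_{f'}\,\ell\big(\sqrt n(\hat H-H(f'))\big)\ge\E\,\ell\big(2\sigma\|\psi_f\|_1\zeta\big). \eqno(10)
$$

So the efficient variance is $4\sigma^2\|\psi\|_1^2$.

\section{Proofs.}

{\bf A. Upper bounds in Theorem 1.}

\medskip
{\bf Lemma 1.} {\it The procedure for one level makes at most $b$ probes. If $Q\le a^2$, then}
$$
\E(\hat Q-Q)^2\le C\min\{a^4,\ a^2\log^\nu(2/a)/b\}.
$$

{\bf Proof.} We have $J\le C\log(2/a)$. If $M<2a^{-2}$, the squared error is at most $a^4\le2a^2/M$. So let $M\ge2a^{-2}\ge2^J$; it suffices to prove the bound $Ca^2/M$. For the moment we ignore the limit on the number of probes.

{\bf 1.} Fix $x$ and put $u_l=2^l\mu^2(x)$. Let $0\le l<J$. If $u_l\le16$, then by Chebyshev's inequality the walk $S_i$ steps up with probability at most $1/16$. Hence
$$
\PP(S_i\ge-1)\le4\,\E\,4^{S_i}\le4\cdot2^{-i}.
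$$
In this case $\PP(A_l=1)\le4a^2$, and the stopped test takes at most $8$ steps on average.

If $u_l\ge256$, the walk steps down with probability $q\le4/u_l$, and so it reaches $-2$ with probability at most $(q/(1-q))^2$. Therefore $\PP(A_l=0)\le Cu_l^{-2}$. With a suitable $C$ this bound holds for all values of $u_l$, and also for $l=J$.

{\bf 2.} The means of $A_l-A_{l-1}$ telescope to $1$ at every $x$, so $\sum_l\E Z_l=Q$. Further,
$$
2^l\,\E(Z_l^2\mid x)\le2^{-l}(1+u_l)^2\,\PP(A_l\ne A_{l-1}\mid x).
$$
If $u_l\le16$, the right side is at most $C2^{-l}a^2$ for $l<J$, and at most $Ca^2$ for $l=J$. If $u_l>16$, then $l\ge1$ and the right side is at most $C2^{-l}$. The sum of $2^{-l}$ over these last $l$ is at most $\mu^2(x)$. Summing and integrating in $x$, we get $\sum_l2^l\E Z_l^2\le Ca^2$. Thus $\hat Q$ is unbiased, with variance at most $Ca^2/M$.

{\bf 3.} There are at most $2M2^{-l}$ copies of $Z_l$, and each costs at most $4J2^l$ probes. The total is at most $16MJ^2$, which settles the case $\nu=2$.

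Let $\nu=1$. Where $u_l\le16$, a copy costs at most $14\cdot2^l$ probes on average, and the set where $u_l>16$ has measure at most $2^la^2/16$. The total cost therefore has mean at most
$$
2M\sum_{l=0}^J(14+J2^la^2/4)\le60MJ=b/2 .
$$
It is a sum of independent non-negative terms bounded by $4J2^J$, so its variance is at most $240MJ^22^J$. By Chebyshev's inequality it exceeds $b$ with probability at most $1/(Ma^2)$. Returning $0$ on this event adds at most $a^2/M$ to the risk. $\Box$

\medskip
By Lemma 1, condition (6) and Minkowski's inequality, the estimator (7) satisfies
$$
\big(\E(\hat H-H)^2\big)^{1/2}\le C\sum_j2^{2j\theta}\min\Big\{a_j^2,\ a_j\big(\log^\nu(2/a_j)/b_j\big)^{1/2}\Big\}. \eqno(11)
$$
With $a_j\asymp2^{-jr}$, the $j$th term is at most a constant times
$$
\min\big\{2^{-2js},\ 2^{j(\theta-s)}((j+1)^\nu/b_j)^{1/2}\big\}.
$$
For $s>\theta$ the sum is $O(n^{-1/2})$. For $s<\theta$ it is at most
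$$
C2^{j_*(\theta-s)}(\log^\nu n/n)^{1/2}+C2^{-2j_*s}\le C(\log^\nu n/n)^{s/r}.
$$
For $s=\theta$ it is at most $C(\log^{\nu+3}n/n)^{1/2}$. These are the upper bounds in (b)--(d).

The upper bound in (a) is the case $q=|w|^2$ of the following standard estimate.

\medskip
{\bf Lemma 2.} {\it Let $q$ be real and even, with $|q(k)|\le C\langle k\rangle^{2\vartheta}$ and $0<\vartheta<r$. On a uniform grid, $\sum_kq(k)|c(k)|^2$ can be estimated with root mean square error $O(n^{-\min\{1/2,\,4(r-\vartheta)/(4r+d)\}})$, uniformly on $F(s,L)$.}

\medskip
{\bf Proof.} Take the grid of $n'=m^d$ points, $m=\lfloor n^{1/d}\rfloor$, and let $N=n^{2/(4r+d)}$. By (4), $N=o(m)$. For $|k|\le N$ the empirical Fourier coefficients are
$$
c(k,n)=c(k)+\alpha(k)+\sigma\zeta_k/\sqrt{n'},\qquad\alpha(k)=\sum_{l\ne0}c(k+ml).
$$
The $\zeta_k$ are centered Gaussian with $\E|\zeta_k|^2=1$, and independent apart from $\zeta_{-k}=\bar\zeta_k$. By the Cauchy--Schwarz inequality and (4), $\sum_{|k|\le N}|\alpha(k)|^2\le Cm^{-2r}\le C/n$.

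Use the estimator $\sum_{|k|\le N}q(k)(|c(k,n)|^2-\sigma^2/n')$ and expand the squares. The omitted frequencies contribute at most $CN^{2\vartheta-2r}$ to the error. The terms linear in $c(k)$ contribute at most $Cn^{-1/2}N^{(2\vartheta-r)_+}$, and the other terms at most $CN^{2\vartheta+d/2}/n$. Each of these has the required order. $\Box$

\bigskip
{\bf B. Lower bounds in Theorem 1.}

\medskip
The bound $\Rs\ge cn^{-1/2}$ is proved at the end of part D. In parts B and C we divide the data by $\sigma$ and assume $\sigma=1$.

The following inequality limits what a plan can gain by staying only where the data look promising.

\medskip
{\bf Lemma 3.} {\it Let $W$ be a Brownian motion with respect to some filtration, and put $\Phi(u)=\exp(2|W(u)|/\sqrt u)$. There is an absolute constant $C$ such that, for every bounded stopping time $T$,}
$$
\E\int_0^T\Phi(u)\,du\le C\,\E T .
$$

{\bf Proof.} Put $z=W(u)/\sqrt u$. By It\^o's formula the positive process $u\cosh2z$ has drift
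$$
3\cosh2z-z\sinh2z\le C-\cosh2z .
$$
Its martingale part is square integrable on bounded intervals, and its mean at time $\varepsilon$ is $\varepsilon e^2$. Hence
$$
0\le\varepsilon e^2+\E\int_\varepsilon^{T\vee\varepsilon}(C-\cosh2z)\,du .
$$
Let $\varepsilon\to0$ and use $\Phi\le2\cosh2z$. $\Box$

\medskip
{\bf 1. Reduction to testing.} Fix a non-zero smooth function $\varphi$ with $0\le\varphi\le1$ and compact support in $(0,1)^d$. For an integer $N$ and $j\in\{0,\dots,N-1\}^d$ put $\varphi_j(t)=\varphi(Nt-j)$. Consider
$$
g=\sum_j\xi_j\varphi_j,\qquad\bar\xi^{\,2}=N^{-d}\sum_j\xi_j^2 .
$$
The supports are disjoint, so $\|g\|_{(\alpha)}\asymp N^\alpha\bar\xi$ for integers $\alpha\ge0$. The same holds for real $\alpha\ge0$, because $\log\|g\|_{(\alpha)}$ is convex in $\alpha$. Indeed, take an integer $m>\alpha$; convexity at the points $0,\alpha,m$ gives the upper bound, and at $\alpha,m,m+1$ the lower bound. By (3),
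$$
\|f\|_{(s)}\asymp N^r\bar\xi,\qquad H(f)\asymp N^{2\theta}\bar\xi^{\,2}.
$$

Put $a=c_0N^{-r}$, where $c_0$ is a small constant. Let $P_0$ be the law of $(U,y_1,\dots,y_n)$ when $f=0$. Suppose that, for a given plan, we find a prior on $(\xi_j)$ with two properties:
\begin{itemize}
\item $a^2/2\le\bar\xi^{\,2}\le2a^2$ with probability at least $3/4$;
\item the mixture law of the data is within $1/4$ of $P_0$ in total variation.
\end{itemize}
On the first event, $f\in F(s,L)$ and $H(f)\ge\Delta:=cN^{-2s}$. The test that rejects $f=0$ when $\hat H\ge\Delta/2$ must then err with probability at least $1/4$, either at $0$ or at some such $f$. So the risk of this plan is at least $\Delta/4$.

For any plan put
$$
S_j=\sum_i\varphi_j(t_i)y_i,\qquad T_j=\sum_i\varphi_j^2(t_i).
$$
Then $\sum_jT_j\le n$, and the likelihood ratio of $(\xi_j)$ with respect to $P_0$ is $\prod_j\exp(\xi_jS_j-\xi_j^2T_j/2)$. All expectations in the rest of part B are taken under $P_0$.

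{\bf 2. Deterministic plans.} We use the argument of Ingster \cite{In}. At least half of the indices satisfy $T_j\le2nN^{-d}$. For these let $\xi_j=\pm a$ with independent symmetric signs, and let the other $\xi_j$ be zero. The likelihood ratio of the mixture has second moment
$$
\prod\cosh(a^2T_j)\le\exp(2a^4n^2N^{-d}),
$$
where the product is over the chosen indices. For $N=\lceil n^{2/(4r+d)}\rceil$ this is at most $\exp(2c_0^4)$. Step 1 gives $\Rd\ge cn^{-4s/(4r+d)}$.

{\bf 3. A Brownian representation.} For a sequential plan we realize $P_0$ as follows. Take independent Brownian motions $W_j$, independent of $U$, each with a clock that starts at $0$. If $\varphi_j(t_i)=v>0$ and the $j$th clock reads $u$, put
$$
y_i=\big(W_j(u+v^2)-W_j(u)\big)/v
$$
and advance that clock by $v^2$. If all $\varphi_j(t_i)$ vanish, let $y_i$ be a new independent normal variable.

Enlarge the filtration of $W_j$ at time $0$ by all the other sources of randomness. By induction on $i$, the reading of the $j$th clock after $i$ measurements is a stopping time of this filtration, and $y_1,\dots,y_i$ are measurable at that time. By the strong Markov property, each $y_i$ is standard normal given the past, as required. Moreover, $T_j$ is a bounded stopping time and $S_j=W_j(T_j)$. For a randomized plan, $T_j$ is independent of $W_j$.

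{\bf 4. Sparse priors.} Let $\tau$ range over the interval $I$ on which
$$
p:=a^2\tau\in[N^{-d/2},N^{-d/4}];\qquad\mbox{then}\quad\int_I\frac{d\tau}\tau=\frac d4\log N.
$$
Let the $\xi_j$ be independent, equal to $\tau^{-1/2}$ with probability $p$ and to $0$ otherwise. Since $pN^d\to\infty$, the first property in step 1 holds for all $\tau\in I$ when $N$ is large. The mixture $P_\tau$ has likelihood ratio
$$
\prod_j\big(1-p+p\,{\cal L}_j(T_j)\big),\qquad{\cal L}_j(u)=\exp\big(\tau^{-1/2}W_j(u)-u/(2\tau)\big).
$$
For $\gamma\ge1$ put ${\cal L}_j'={\cal L}_j(T_j){\bf1}\{T_j\le\gamma\tau\}$. Replacing ${\cal L}_j(T_j)$ by ${\cal L}_j'$ can only decrease the product. Since $-\log(1-x)\le x+x^2$ for $x\le1/2$, the Kullback--Leibler divergence satisfies
$$
\KL(P_0\|P_\tau)\le\sum_j\Big[p\,\E(1-{\cal L}_j')+p^2\,\E(1-{\cal L}_j')^2\Big]. \eqno(12)
$$
We shall average (12) over $\tau\in I$ with the probability density proportional to $1/\tau$.

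{\bf 5. Sequential plans.} Take $\gamma=1$, and let $\Phi_j$ be the function of Lemma 3 for $W_j$. For $u\le\tau$, both ${\cal L}_j(u)$ and ${\cal L}_j^2(u)$ are at most $\Phi_j(u)$. Optional stopping at $T_j\wedge\tau$ gives
$$
\E(1-{\cal L}_j')=\E\,{\cal L}_j(\tau){\bf1}\{T_j>\tau\}\le\E\,\Phi_j(\tau){\bf1}\{T_j>\tau\}.
$$
It\^o's isometry and Lemma 3 give
$$
\E(1-{\cal L}_j')^2\le\PP(T_j>\tau)+\frac1\tau\,\E\int_0^{T_j\wedge\tau}{\cal L}_j^2(u)\,du\le\frac{C\,\E T_j}\tau .
$$
Recall that $p=a^2\tau$. The average of (12) is therefore at most
$$
\frac{Ca^2}{\log N}\sum_j\E\int_0^{T_j}\Phi_j(\tau)\,d\tau+CN^{-d/4}a^2n\le\frac{Ca^2n}{\log N},
$$
by Lemma 3 once more. Take $N=\lceil(n/\log n)^{1/(2r)}\rceil$ and $c_0$ small. Then $\KL(P_0\|P_\tau)\le1/8$ for some $\tau\in I$. Pinsker's inequality and step 1 give $\Rs\ge c(\log n/n)^{s/r}$.

{\bf 6. Randomized plans.} Take $\gamma=\frac d8\log N$. Since $T_j$ is independent of $W_j$,
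$$
\E(1-{\cal L}_j')=\PP(T_j>\gamma\tau).
$$
Given $T_j$, the mean of $(1-{\cal L}_j')^2$ is $e^{T_j/\tau}-1$ if $T_j\le\gamma\tau$, and $1$ otherwise. In both cases it is at most $e^\gamma T_j/\tau$. The average of (12) is now at most
$$
\frac{Ca^2}{\log N}\sum_j\int_0^\infty\PP(T_j>\gamma\tau)\,d\tau+N^{-d/8}a^2n\le\frac{Ca^2n}{\log^2N}.
$$
With $N=\lceil(n/\log^2n)^{1/(2r)}\rceil$ we obtain $\Rr\ge c(\log^2n/n)^{s/r}$. Steps 5 and 6 give the lower bounds in (b) and (d).

\bigskip
{\bf C. Irregular kernels; Theorem 2.}

\medskip
{\bf 1. Upper bound.} For the kernel (8),
$$
H(f)=\sum_k\langle k\rangle^{2\theta}|c(k)|^2+\frac12\sum_k\eta_k\langle k\rangle^{2\theta-\beta}|c(k)|^2 .
$$
The first sum is the energy that belongs to the same $g$ and a regular kernel. We estimate it by (7), with $\nu=2$ and half of the observations. We estimate the second sum from the other half by Lemma 2, with $\vartheta=\theta-\beta/2$. This gives $\Rr\le n^{-\kappa+o(1)}$.

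{\bf 2.} The lower bound needs a variant of the Gaussian distinguishing theorem of \cite{AA}. Here the observations are noisy, and neither field is required to have independent values.

\medskip
{\bf Lemma 4.} {\it Let $N\ge2$. Under each of two priors, let $g$ be a centered stationary Gaussian trigonometric polynomial with frequencies $|k|\le2N$. Let $\Gamma_\pm$ be the two covariance functions, and $\delta=\Gamma_+-\Gamma_-$. For every sequential plan, the laws $P_\pm$ of the data satisfy}
$$
\KL(P_+\|P_-)\le Cn^2\|\delta\|_\infty^2\log N .
$$

{\bf Proof.} Condition on $U$, and let ${\cal F}_i$ be generated by $y_1,\dots,y_i$. Put
$$
\Sigma_\pm={\rm Id}+\big(\Gamma_\pm(t_i-t_j)\big)_{i,j\le n},
$$
and let $\Sigma_{\pm,i}$ be the block with indices less than $i$. The likelihood of $g$ has the same form as for fixed points, and hence so has its posterior. Thus, given ${\cal F}_{i-1}$, the variable $y_i$ is normal with some variance $v_i^\pm\ge1$ and mean
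$$
m_i^\pm=\sum_{j<i}\lambda^\pm_{ij}y_j,\qquad\lambda_i^\pm=\Sigma_{\pm,i}^{-1}\big(\Gamma_\pm(t_i-t_j)\big)_{j<i}.
$$
Both $\lambda_i^\pm$ and $v_i^\pm$ depend only on $t_1,\dots,t_i$. By the chain rule,
$$
2\KL(P_+\|P_-)=\E_+\sum_i\Big(\frac{v_i^+}{v_i^-}-1-\log\frac{v_i^+}{v_i^-}\Big)+\E_+\sum_i\frac{(m_i^+-m_i^-)^2}{v_i^-}. \eqno(13)
$$

The first sum is a function of the points alone. Formula (13) for fixed points shows that it is at most $2\KL(N(0,\Sigma_+)\|N(0,\Sigma_-))$. Adding the reverse divergence and using $\Sigma_\pm\ge{\rm Id}$, we bound it by
$$
{\rm tr}\big(\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\Sigma_+^{-1}(\Sigma_+-\Sigma_-)\big)\le n^2\|\delta\|_\infty^2 .
$$

For the second sum, define the ${\cal F}_{i-1}$-measurable linear functionals
$$
\Pi_i(V)=\Big(V(t_i)-\sum_{j<i}\lambda^-_{ij}V(t_j)\Big)\Big/\sqrt{v_i^-}.
$$
They transform a vector with covariance $\Sigma_-$ into one with covariance ${\rm Id}$. Hence, for every function $V$ and ${\bf V}=(V(t_i))_{i\le n}$,
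$$
\sum_i\Pi_i(V)^2={\bf V}^T\Sigma_-^{-1}{\bf V}\le n\|V\|_\infty^2. \eqno(14)
$$
Let $\alpha_i=\Sigma_{+,i}^{-1}(y_j)_{j<i}$; its coordinates are $\alpha_{ij}=\E_+(\epsilon_j\mid{\cal F}_{i-1})$. Substituting $(y_j)_{j<i}=\Sigma_{+,i}\alpha_i$ into $m_i^\pm$ gives
$$
\frac{m_i^+-m_i^-}{\sqrt{v_i^-}}=\Pi_i(V_i),\qquad V_i(t)=\sum_{j<i}\delta(t-t_j)\alpha_{ij}.
$$
Now put $V(t)=\sum_{j\le n}\delta(t-t_j)\epsilon_j$. The terms with $j\ge i$ have conditional mean zero given ${\cal F}_{i-1}$, so $V_i=\E_+(V\mid{\cal F}_{i-1})$. By Jensen's inequality and (14),
$$
\E_+\sum_i\Pi_i(V_i)^2\le\E_+\sum_i\Pi_i(V)^2\le n\,\E_+\|V\|_\infty^2 .
$$
For each $t$, $V(t)$ is a sum of the $\epsilon_j$ with bounded predictable coefficients. It is therefore subgaussian with variance parameter $n\|\delta\|_\infty^2$. By Bernstein's inequality for trigonometric polynomials, $\|V\|_\infty$ is at most twice the maximum of $|V|$ on a fixed grid of $O(N^d)$ points. Hence $\E_+\|V\|_\infty^2\le Cn\|\delta\|_\infty^2\log N$. $\Box$

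\medskip
{\bf 3. Lower bound.} Let $I_N=\{k:N<|k|\le2N\}$. Hoeffding's inequality, the grid just used and the Borel--Cantelli lemma show that almost surely, for all large $N$,
$$
\Big\|\sum_{k\in I_N}\eta_ke_k\Big\|_\infty+N^{-2\theta}\Big|\sum_{k\in I_N}\eta_k\langle k\rangle^{2\theta}\Big|\le C(N^d\log N)^{1/2}. \eqno(15)
$$
Fix such signs, and put $a=c_0N^{-r}$. Under the prior $\pm$, let $c(k)=0$ outside $I_N$. On $I_N$ let the $c(k)$ be circular complex Gaussian, independent apart from $c(-k)=\overline{c(k)}$, with
$$
\E_\pm|c(k)|^2=a^2(1\pm\eta_k)/|I_N| .
$$
For small $c_0$, Chebyshev's inequality shows that $f\in F(s,L)$ with probability tending to one. By (15) and $\beta<d/2$,
$$
\E_+H-\E_-H=\frac{a^2}{|I_N|}\sum_{k\in I_N}\big(2\eta_k\langle k\rangle^{2\theta}+\langle k\rangle^{2\theta-\beta}\big)\ge ca^2N^{2\theta-\beta}.
$$
Under either prior, the standard deviation of $H$ is $O(a^2N^{2\theta-d/2})$, which is of smaller order.

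By (15) again, $\|\delta\|_\infty^2\le Ca^4N^{-d}\log N$. Take $N=\lceil(n\log n)^{2/(4r+d)}\rceil$. Lemma 4 gives $\KL(P_+\|P_-)\le Cc_0^4\le1/8$. Test the two priors by comparing $\hat H$ with $(\E_+H+\E_-H)/2$. As in B.1,
$$
\Rs\ge cN^{-2s-\beta}\ge c\,(n\log n)^{-(4s+2\beta)/(4r+d)}.
$$
The bounds $\Rs\ge cn^{-s/r}$ and $\Rs\ge cn^{-1/2}$ hold for every kernel satisfying (3), by B.5 and D.2. Theorem 2 is proved.

\bigskip
{\bf D. Efficiency; Theorem 3.}

\medskip
{\bf 1. Upper bound.} All estimates in this step are uniform on $F(s,L)$. Put $h=g-\tilde g$. Then
$$
H(f)=H(\tilde f)+2\int_X\tilde\psi h+\sum_j\|K_j*h\|_2^2. \eqno(16)
$$
The part of $h$ with frequencies $|k|\le G$ has mean squared $L_2$ norm at most $CG^d/n_0=n^{-1+o(1)}$. So its norm is at most $n^{-1/3}$ with probability tending to one. We condition on the first stage and work on this event. There
$$
\|h\|_\infty\le CG^{d/2}n^{-1/3}+CG^{d/2-r}\to0,
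$$
$$
\|\tilde\psi-\psi\|_2\le CG^{2\theta}n^{-1/3}+CG^{\theta-s}\to0. \eqno(17)
$$
Also, for large $n$ and all $j$,
$$
\|K_j*h\|_2/\Lambda_j\le Cn^{-1/3}{\bf1}\{j\le m\}+C2^{-jr}{\bf1}\{j\ge m\}\le a_j,
$$
because $G=n^{o(1)}$ and $r>2\theta$. So (11) applies to $H_2$, which estimates the last term of (16) with root mean square error at most
$$
Cn_0^{-1/2}\sum_j(j+m)^{-7/2}(j+2)\le\frac C{m\sqrt n}.
$$

In $H_1$ write $y_i-\tilde g(t_i)=h(t_i)+\sigma\epsilon_i$. The part containing $h$ has mean $2\int\tilde\psi h$ and variance at most $4\|\tilde\psi\|_1^2\|h\|_\infty^2/n_1=o(1/n)$. The other part equals $2\sigma\|\tilde\psi\|_1n_1^{-1/2}\zeta_n$, where $\zeta_n$ is exactly standard normal. By (16) and (17),
$$
\sqrt n\,(\tilde H-H(f))=2\sigma\|\psi\|_1\zeta_n+o_P(1).
$$
Since $\|\psi\|_1$ is bounded on $F(s,L)$, this proves (9).

{\bf 2. Lower bound.} Let $v$ be a real trigonometric polynomial with $|v|\le1$, and let $f_x$ correspond to $g+xv/\sqrt n$. For bounded $x$ we have $\|f_x-f\|_{(s)}=O(n^{-1/2})$ and
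$$
\sqrt n\,(H(f_x)-H(f))=\alpha x+O(n^{-1/2}),\qquad\alpha=2\int_X\psi v .
$$
Take independent $z_i\sim N(x/\sqrt n,\sigma^2)$ and independent standard normal $\epsilon_i'$. Any sequential experiment on $f_x$ can be reproduced from these, without knowing $x$, by putting
$$
y_i=g(t_i)+v(t_i)z_i+\sigma\big(1-v^2(t_i)\big)^{1/2}\epsilon_i' .
$$
By sufficiency, $\sqrt n(\hat H-H(f))$ is thus a randomized estimator of $\alpha x$ from one observation of $N(x,\sigma^2)$.

The minimax risk in this last problem, over $|x|\le b$ and with loss $\ell$, tends to $\E\,\ell(\alpha\sigma\zeta)$ as $b\to\infty$. This is the classical minimax theorem for a normal mean \cite[Chapter 8]{vdV}. The remainder $O(n^{-1/2})$ has no effect in the limit, since $\ell$ is uniformly continuous. Taking for $v$ the Fej\'er means of $\sgn\psi$, we get $\alpha\to2\|\psi\|_1$, and (10) follows.

The same argument, with $f$ a small non-zero constant, $v=1$ and $\ell(x)=\min(x^2,1)$, needs neither (6) nor $s>\theta$. It gives $\Rs\ge cn^{-1/2}$ in all cases. This completes the proofs of Theorems 1--3.

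\section{Confidence regions.}

Let $z_\alpha$ be defined by $\PP(|\zeta|>z_\alpha)=\alpha$.

\medskip
{\bf Corollary.} {\it Under the conditions of Theorem 3, for every $f\ne0$ in $F(s,L)$,}
$$
\PP_f\Big(|\tilde H-H(f)|\le2\sigma z_\alpha\|\tilde\psi\|_1/\sqrt n\Big)\to1-\alpha .
$$

This follows from (9), (17) and Slutsky's lemma. The interval uses neither $s$ nor $L$. Its length is asymptotically $\|\psi\|_1/\|\psi\|_2$ times the length given by the classical variance. This ratio is at most $1$. It equals $2\sqrt2/\pi$ for a single harmonic, and it can be arbitrarily small when $\psi$ is concentrated.

\section{Concluding remarks.}

{\bf 1.} Origin of the logarithms.

They arise because the energy of a Sobolev function may occupy a set of unknown measure. Suppose instead that $g$ lies in a H\"older ball of order $r=s+\theta$, and that the kernel is regular. Jackson's theorem then gives $|\mu_j|\le C2^{-jr}$ everywhere. When $|\mu|\le a$, the product of two averages of $\lceil a^{-2}\rceil$ probes at a uniform point is unbiased for $Q$ and has second moment at most $4a^4$. Averaging such products gives the bound of Lemma 1 with $\nu=0$. So for $s\ne\theta$ a randomized plan has error $O(n^{-\min\{1/2,\,s/(s+\theta)\}})$, in every dimension and without the condition $r>d/2$.

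{\bf 2.} Other errors.

Lemma 1 uses only second moments. The upper bounds in Theorem 1 (b)--(d) therefore hold for any independent identically distributed errors with mean $0$ and variance $1$.

{\bf 3.} Example.

Let $d=3$ and $g-\Delta g=f$, so that we measure a potential and want the energy of its source. The kernel is regular and $\theta=2$. Deterministic plans reach $n^{-1/2}$ exactly when $s\ge11/4$, and randomized or sequential plans exactly when $s>2$. For $s=1$,
$$
\Rd\asymp n^{-4/15},\qquad\Rr\asymp(\log^2n/n)^{1/3},\qquad\Rs\asymp(\log n/n)^{1/3}.
$$

{\bf 4.} Open questions.

We have not determined the power of the logarithm at $s=\theta$, nor the cost of not knowing $s$ when $s<\theta$.

\begin{thebibliography}{99}

\bibitem{AA} Aaronson S., Ambainis A. {\it Forrelation: a problem that optimally separates quantum from classical computing.} arXiv:1411.5729.

\bibitem{BS} Bansal N., Sinha M. {\it $k$-Forrelation optimally separates quantum and classical query complexity.} arXiv:2008.07003.

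\bibitem{BR} Bickel P.J., Ritov Y. {\it Estimating integrated squared density derivatives: sharp best order of convergence estimates.} Sankhy\=a Ser. A, {\bf 50} (1988), 381--393.

\bibitem{Bu} Butucea C. {\it Goodness-of-fit testing and quadratic functional estimation from indirect observations.} Ann. Statist., {\bf 35} (2007), 1907--1930.

\bibitem{BM} Butucea C., M\'eziani K. {\it Quadratic functional estimation in inverse problems.} arXiv:0902.2309.

\bibitem{BRS} Butucea C., Rohde A., Steinberger L. {\it Interactive versus non-interactive locally differentially private estimation: two elbows for the quadratic functional.} arXiv:2003.04773.

\bibitem{CWN} Castro R., Willett R., Nowak R. {\it Faster rates in regression via active learning.} Advances in Neural Information Processing Systems, {\bf 18} (2005).

\bibitem{DN} Donoho D.L., Nussbaum M. {\it Minimax quadratic estimation of a quadratic functional.} J. Complexity, {\bf 6} (1990), 290--323.

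\bibitem{El} Elfving G. {\it Optimum allocation in linear regression theory.} Ann. Math. Statist., {\bf 23} (1952), 255--262.

\bibitem{Fan} Fan J. {\it On the estimation of quadratic functionals.} Ann. Statist., {\bf 19} (1991), 1273--1294.

\bibitem{Gi} Giles M.B. {\it Multilevel Monte Carlo methods.} Acta Numerica, {\bf 24} (2015), 259--328.

\bibitem{Go} Goldreich O. {\it Introduction to Property Testing.} Cambridge University Press, 2017.

\bibitem{In} Ingster Yu.I., Suslina I.A. {\it Nonparametric Goodness-of-Fit Testing under Gaussian Models.} Springer, 2003.

\bibitem{JHR} Jamieson K., Haas D., Recht B. {\it On the detection of mixture distributions with applications to the most biased coin problem.} arXiv:1603.08037.

\bibitem{OS} Ostrovsky E., Sirota L. {\it Adaptive optimal regularization of the linear ill posed integral equations.} arXiv preprint, April 2010.

\bibitem{SAS} Sun Y., Apley D.W., Staum J. {\it Efficient nested simulation for estimating the variance of a conditional expectation.} Oper. Res., {\bf 59} (2011), 998--1007.

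\bibitem{vdV} van der Vaart A.W. {\it Asymptotic Statistics.} Cambridge University Press, 1998.

\bibitem{WBHJT} Wang Y., Baharav T.Z., Han Y., Jiao J., Tse D. {\it Beyond the best: estimating distribution functionals in infinite-armed bandits.} arXiv:2211.01743.

\end{thebibliography}
\end{document}
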